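# Exact Quantized Recovery from 1-bit Measurements: The Trade-off Between Sampling Rate and Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamming compressed sensing asks for the quantization of a signal from its 1-bit measurements. Its original guarantee depends on how far the signal lies from the quantizer boundaries. We determine the cost of this problem without a margin assumption, to within one logarithmic factor. The signal is any vector in the unit ball of $\mathbb R^n$, and the quantizer is uniform with step $1/k$ and a known random offset. Measurements are non-adaptive comparisons of linear forms with thresholds. For each signal, all $n$ symbols must be correct with probability at least $2/3$. For $k\le n^{1/6}$, the optimal number of measurements is $\Theta(k^6+k^2\log n)$. For $k\ge n^{1/6}$, it is $O(n^{5/6}k)$ and $\Omega(n^{5/6}k/\log n)$, whereas measurements chosen independently of the offset need $\Omega(\sqrt n\,k\min\{n,k^2\}/\log n)$. The upper bounds use non-iterative decoders that run in nearly linear time. The lower bounds apply to arbitrary matrices and decoders, and rest on the logarithmic barrier of a hyperplane arrangement, determinantal sampling and the Park–Pham theorem.

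## I. Introduction

A digital system stores a signal as a word of quantized symbols. The plain way to obtain this word is to compare every entry with every quantizer boundary, as a flash converter does. For a vector in the unit ball of $\mathbb R^n$ and a step of $1/k$, this takes about $2nk$ comparisons. We ask how many comparisons are needed to produce exactly the same word if they may be applied to arbitrary linear combinations of the entries, all chosen in advance.

### A. Compressed sensing

Compressed sensing (CS) recovers sparse vectors from few linear measurements [2], [3]. Sparsity can be dropped when accuracy is measured entrywise, since $O(\varepsilon^{-2}\log n)$ random measurements estimate every entry of a fixed unit vector to within $\varepsilon$ [4]. Such an estimate need not determine the quantized word, because an entry may lie within $\varepsilon$ of a boundary.

### B. Quantized compressed sensing

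In 1-bit CS only the signs of the measurements are kept [5]–[7]. Nonzero thresholds also make the norm recoverable [8]. With $m$ non-adaptive bits, the error cannot decay faster than $1/m$ [6], [9], [10], although adaptive thresholds give exponential decay [11].

These $1/m$ lower bounds count the cells of a hyperplane arrangement. For our problem with $k\ge\sqrt n$, counting gives only order $\sqrt n\,k$ measurements. Recent sharper lower bounds for approximately sparse signals [12] assume a random matrix model.

### C. Quantized recovery

Zhou and Tao [1] proposed to recover the quantized word directly, with no sparsity assumption, and called the problem *quantized recovery*. Their method, Hamming compressed sensing (HCS), treats unit vectors and a nearly uniform quantizer. It succeeds with $O(\delta^{-1}\log n)$ Gaussian sign measurements, where $\sqrt\delta$ is the smallest angular distance from an entry to a boundary [1, Corollary 2].

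They point out that finer quantizers shrink $\delta$, so that sampling rate is traded against resolution. This leaves two questions. What is the optimal trade-off? Does direct recovery ever need fewer measurements than estimating the signal and then quantizing it?

We answer both for signals in the unit ball, with thresholds allowed. In place of a margin assumption, the uniform quantizer gets a random offset, as in dithering [13] and replicable rounding [14]. Call a scheme *oblivious* if its measurements are independent of that offset. Any scheme that runs a standard 1-bit CS method and quantizes the output is oblivious. Our results are as follows.

1. **Sampling rate.** The table gives the number of non-adaptive measurements for exact recovery with probability $2/3$ per signal (Theorems 2 and 3). The first row is tight up to constants, and the others up to a factor $O(\log n)$.

   | Resolution | Best scheme | Best oblivious scheme |
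   |---|---|---|
   | $k\le n^{1/6}$ | $k^6+k^2\log n$ | $k^6+k^2\log n$ |
   | $n^{1/6}\le k\le n^{1/2}$ | $n^{5/6}k$ | $n^{1/2}k^3$ |
   | $k\ge n^{1/2}$ | $n^{5/6}k$ | $n^{3/2}k$ |

2. **Error decay.** For $k\ge\sqrt n$ and $k\sqrt n\lesssim m\lesssim nk/\log n$, the optimal expected number of wrong symbols decays as $m^{-3}$, up to logarithms. Oblivious schemes remain subject to the $m^{-1}$ barrier (Theorem 1).

3. **Sparse signals.** For $K$-sparse signals in the unit ball, the optimal number of measurements is $\min\{k^6,K^{5/6}k\}$, up to logarithms (Corollary 1).

The schemes are assembled from familiar parts, and the main work is the lower bound. It must rule out designs in which many hyperplanes combine to imitate a quantizer boundary that none of them equals.

Section II sets up the measurements, and Section III gives the schemes. Section IV develops the lower bound. Section V determines the number of measurements, and Section VI concludes.

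## II. 1-bit Measurements

Throughout, $n\ge2$ and $k\ge1$ are integers, $\Delta=1/k$, and $\mathbb B$ is the unit ball of the Euclidean norm $\|\cdot\|$ on $\mathbb R^n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Model

Let $u$ be uniform on $[0,1)$. The quantizer
$$Q(z)=\lfloor kz+u\rfloor$$
acts entrywise, and its boundaries are $(j-u)\Delta$, $j\in\mathbb Z$. For fixed reals $a,b$,
$$\mathbb E|Q(a)-Q(b)|=k|a-b|. \tag{1}$$

A *scheme* draws a matrix $\Phi$ with rows $\phi_1,\dots,\phi_m$ and thresholds $\tau_1,\dots,\tau_m$. They may depend on $u$ but not on $x$. The scheme observes
$$y_j=\operatorname{sign}(\langle\phi_j,x\rangle-\tau_j),\qquad \operatorname{sign}(0)=1,$$
and computes an estimate $q^*$ of $q=Q(x)$ from $y$, $u$ and its own random choices. It is *oblivious* if $(\Phi,\tau)$ is independent of $u$.

Let $m^*(n,k)$ be the least $m$ for which some scheme satisfies $\Pr(q^*=q)\ge2/3$ for every $x\in\mathbb B$. Let $m^*_{\rm obl}(n,k)$ be the same quantity for oblivious schemes. We write $d_H(q^*,q)$ for the number of wrong symbols.

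**Remark:** With a deterministic offset, nothing beats the flash converter by more than a constant factor. Pick $x$ uniformly from the part of a boundary hyperplane $\{x_i=\beta\}$ inside the open ball. The signals $x\pm\varepsilon e_i$ must receive different bits with probability at least $1/3$. Letting $\varepsilon\to0$ shows that this hyperplane is itself measured with probability at least $1/3$. Hence $m\ge n(2k-1)/3$.

### B. Entrywise estimation

We first need an accurate estimate of a single entry. Combining a randomized orthogonal transform with unbiased scalar quantization is a standard idea [15], [16]. The following version uses only comparisons.

**Lemma 1 (Entrywise estimate).** *For every $m\ge1$, there are at most $m$ random measurements, independent of $u$, and an estimate $\hat x$ such that for all $x\in\mathbb B$ and all $i$,*
$$\mathbb E(\hat x_i-x_i)^2\le C\min\{1/m,\;n/m^2\}.$$
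*The estimate takes $O(m+n\log n)$ arithmetic operations.*

*Proof.* We first estimate a scalar $z$ from $M$ comparisons. Let $\xi$ be uniform on $(0,1)$ and put $\alpha_l=-\pi/2+\pi(l+\xi)/M$ for $0\le l<M$. Compare $z$ with each $\tan\alpha_l$ and set
$$\hat z=\frac\pi M\sum_l f(\alpha_l),\qquad f(\alpha)=\sec^2\!\alpha\,\big(\mathbf 1[z\ge\tan\alpha]-\mathbf 1[0\ge\tan\alpha]\big).$$
The function $f$ has integral $z$ and total variation at most $2(1+z^2)$. Therefore
$$\mathbb E\hat z=z,\qquad |\hat z-z|\le 2\pi(1+z^2)/M. \tag{2}$$

Let $T$ be the orthogonal discrete Hartley matrix, whose entries are at most $\sqrt{2/n}$ in absolute value. With independent random signs $\varepsilon_i$, put $\psi_r=\sqrt n\,(T_{ri}\varepsilon_i)_i$ and $z_r=\langle\psi_r,x\rangle$. Then
$$x=\frac1n\sum_r z_r\psi_r,\qquad |\psi_{ri}|\le\sqrt2,\qquad \mathbb Ez_r^4\le12.$$

If $m\ge n$, estimate each $z_r$ with $M=\lfloor m/n\rfloor$ and an independent $\xi$, and put $\hat x=\frac1n\sum_r\hat z_r\psi_r$. Given the signs, the errors are independent and centered. By (2), the mean squared error of an entry is at most $C/(nM^2)$.

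If $m<n$, draw $m$ independent uniform indices $r$, estimate each $z_r$ with $M=1$, and average the vectors $\hat z_r\psi_r$. Given the signs, they are independent with mean $x$. Their entries have bounded second moments, so the mean squared error is at most $C/m$.

In both cases one fast transform computes $\hat x$. ∎

## III. Quantized Reconstruction

### A. Quantizing an estimate

**Proposition 1 (Oblivious recovery).** *If $k\le n^{1/6}$, then $m^*_{\rm obl}\le C(k^6+k^2\log n)$. If $k\ge n^{1/6}$, then $m^*_{\rm obl}\le C\sqrt n\,k\min\{n,k^2\}$. Decoding takes $O(m+n\log^2n)$ operations.*

*Proof.* If $k\ge\sqrt n$, output $Q(\hat x)$. By (1) and Lemma 1, the expected number of errors is at most $Ckn^{3/2}/m$, which proves the claim.

Suppose $k<\sqrt n$. Let $\tilde x$ be the entrywise median of $O(\log n)$ independent estimates from Lemma 1, each using $Ck^2$ measurements. The Chebyshev and Hoeffding inequalities give $\|\tilde x-x\|_\infty\le0.01\Delta$ with probability at least $0.95$.

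Compute $\hat x$ from $m'$ further measurements. Output $Q(0)$ where $|\tilde x_i|\le0.02\Delta$, and $Q(\hat x_i)$ elsewhere.

Assume that $\tilde x$ has the stated accuracy. Entries of the first kind are all correct unless a boundary lies in $[-0.03\Delta,0.03\Delta]$, which has probability $0.06$. Entries of the second kind belong to the fixed set $\{i:|x_i|>0.01\Delta\}$, of size at most $10^4k^2$. By (1), the probability that $Q(\hat x_i)\ne q_i$ somewhere in this set is at most
$$Ck^3\min\{1/\sqrt{m'},\;\sqrt n/m'\}.$$
This is below $0.1$ when $m'$ is a large multiple of $\min\{k^6,\sqrt n\,k^3\}$. Adding the $O(k^2\log n)$ measurements for $\tilde x$ finishes the proof. ∎

### B. Direct recovery

A scheme that knows the offset can measure the boundaries near zero exactly. It then has to estimate only the few large entries.

**Proposition 2 (Direct recovery).** *For $m\ge5n$, there is a scheme with at most $m$ measurements and decoding cost $O(m+n\log n)$ such that*
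$$\sup_{x\in\mathbb B}\mathbb E\|q^*-q\|_1\le C\,\frac{n^{5/2}k^3}{m^3}.$$

*Proof.* Put $N=\lfloor m/(5n)\rfloor$. Compare each $x_i$ with the boundaries $(j-u)\Delta$ for $-N\le j\le N+1$. These bits show whether $|q_i|\le N$, and determine $q_i$ when it is. In particular, they determine $q_i$ whenever $|x_i|\le N\Delta$.

For the remaining entries output $Q(\hat x_i)$, where $\hat x$ uses $nN$ further measurements. The total is $n(3N+2)\le m$. At most $k^2/N^2$ entries exceed $N\Delta$ in absolute value, so (1) and Lemma 1 give
$$\mathbb E\|q^*-q\|_1\le\frac{k^2}{N^2}\cdot k\cdot\frac{C}{\sqrt n\,N}.\qquad∎$$

### C. Sparse signals

**Proposition 3 (Sparse recovery).** *If $k\ge K^{1/6}$, then $O(K^{5/6}k\log n)$ measurements recover $Q(x)$ with probability at least $2/3$ for each $K$-sparse $x\in\mathbb B$.*

*Proof.* We hash and vote, as in [4]. Assign the coordinates independently and uniformly to $d=50K$ buckets, and let $z\in\mathbb R^d$ contain the bucket sums. Apply the scheme of Proposition 2 to $z$ with $N=\lceil C_1k/K^{1/6}\rceil$, using Lemma 1 on $z/5$. The output for the bucket of $i$ is one vote for $q_i$.

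Put $\delta=N^2/(20k^3)$. With probability at least $0.9$ over $u$, every entry with $|x_i|>N\Delta$ is farther than $\delta$ from all boundaries. Fix such a $u$ and an index $i$.

The bucket of $i$ contains another nonzero entry with probability at most $0.02$. Since $\mathbb E\|z\|^2\le1+K/d$, we have $\Pr(\|z\|>5)\le0.05$. Outside these two events, the vote is wrong only if the estimation error exceeds $\delta$. This has probability at most $C/(dN^2\delta^2)$, which is below $0.1$ for large $C_1$.

Each vote is therefore correct with probability at least $0.8$. A majority over $O(\log n)$ independent repetitions is correct for all $i$ with probability at least $0.9$. ∎

## IV. Quantized Recovery Error Bound

The lower bound has three steps. First, a decoder can tell on which side of a nearby boundary $x_i$ lies only if a certain leverage of coordinate $i$ is large. Second, this leverage is the mean squared projection of $e_i$ onto the span of a random set of rows, and that set is unlikely to contain any prescribed subset. Third, such a set can be compared with an independent sample of rows, whose span is too small to serve most coordinates.

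In subsections A–C, fix $(\Phi,\tau)$. Discard zero rows and rescale so that $\|\phi_j\|=1$. Put $s_j(x)=\langle\phi_j,x\rangle-\tau_j$, and let $\Omega$ be the set where no $s_j$ vanishes.

Fix scales $0<\rho\le\sigma$. For $x\in\Omega$, let $B$ be the matrix with rows $\rho\phi_j/s_j(x)$, and define
$$H=I+B^\top B,\qquad P=BH^{-1}B^\top,\qquad \ell_i(x)=1-(H^{-1})_{ii}.$$
Then $0\preceq P\preceq I$ and $0\le\ell_i\le1$. The matrix $H$ is the Hessian of the barrier function $\frac12\|x\|^2-\rho^2\sum_j\log|s_j|$. We call $\ell_i$ the *leverage* of coordinate $i$.

**Definition 1 (Test law).** *A test law for coordinate $i$ is the law of*
$$x_i=\beta+\rho t,\qquad x_l=\mu_l+\sigma g_l\quad(l\ne i),$$
*where $\beta,\mu,t,g$ are independent, $t$ is uniform on $[-\pi,\pi]$ and $g$ is standard Gaussian. It is **diffuse** in either of two cases:*

- *$\beta$ is uniform on an interval of length at least $\sigma$;*
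- *$\beta$ is uniform on an $N$-term arithmetic progression with step $\Delta$, where $N\Delta\ge\sigma$ and $N\rho\ge\sigma$.*

### A. Ambiguity near a boundary

The next proof integrates by parts, as in the van Trees inequality [17], along a vector field tangent to every measured hyperplane. The trace estimate it uses is of the kind that expresses strong self-concordance of the barrier [18].

**Lemma 2 (Ambiguity).** *Under a test law with deterministic $\beta$ and $\mu$, every $h:\{\pm1\}^m\to[-1,1]$ satisfies*
$$|\mathbb E[h(y)\sin t]|\le5\sqrt{\mathbb E\ell_i}.$$

*Proof.* Put $F=H^{-1}e_i$, $w_j=\langle\phi_j,F\rangle/s_j$ and $W=\operatorname{diag}(w)$. Write $F_{-i}$ for $F$ without its $i$th entry. We have $F_i=1-\ell_i$ and $BF=\rho w$. Since $F^\top HF=F_i$,
$$\|F_{-i}\|^2+\rho^2\|w\|^2=F_i-F_i^2\le\ell_i. \tag{3}$$

Differentiating $HF=e_i$ gives the Jacobian $F'=2H^{-1}B^\top WB$. Let $w^2$ denote the entrywise square, and put $G=F'F=2\rho H^{-1}B^\top w^2$. Then $\operatorname{div}F=2\operatorname{tr}(PW)$, and
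$$\operatorname{tr}(F'^2)=4\operatorname{tr}(PWPW)\le4\|w\|^2,\qquad |G_i|=2\rho^2\Big|\sum_jw_j^3\Big|\le\frac{2\ell_i}{\rho}. \tag{4}$$
Because $\|H^{-1}B^\top\|\le1$ and $BG=2\rho Pw^2$, the quantities $F$, $G$, $BF$, $BG$ and $\operatorname{div}F$ are all bounded on $\Omega$.

Let $U=\sum_{l\ne i}(x_l-\mu_l)^2/(2\sigma^2)$, and for a vector field $V$ define
$$\mathcal DV=\operatorname{div}V-\langle V,\nabla U\rangle.$$
Suppose that $V$ is locally Lipschitz on $\Omega$ and vanishes for $|x_i-\beta|\ge\pi\rho$, and that $V$, $BV$ and $\mathcal DV$ grow at most polynomially. We claim that
$$\mathbb E\,\mathcal DV=0. \tag{5}$$

To see this, take a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\chi_\varepsilon=\prod_j\chi(|s_j|/\varepsilon)$. The integral of $\operatorname{div}(\chi_\varepsilon e^{-U}V)$ is zero. The term $\langle V,\nabla\chi_\varepsilon\rangle$ is bounded by a multiple of $\|BV\|$, uniformly in $\varepsilon$, and tends to zero pointwise on $\Omega$. Dominated convergence gives (5).

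Let $\omega(x_i)=1+\cos t$ for $|t|\le\pi$, and $\omega=0$ otherwise. On its support, $\omega'=-\rho^{-1}\sin t$ and $\omega''=-\rho^{-2}\cos t$. Thus $\mathbb E\omega=1$ and $\mathbb E\omega''=0$.

Since $h(y)$ is locally constant on $\Omega$, (5) applies to $V=h(y)\,\omega F$. With the Cauchy–Schwarz inequality, it gives
$$|\mathbb E[h(y)F_i\sin t]|=\rho\,|\mathbb E[h(y)\,\omega\,\mathcal DF]|\le\rho\sqrt{\mathbb E[\omega(\mathcal DF)^2]}. \tag{6}$$

Next take $V=\omega\,(F\,\mathcal DF-G)-\omega'F_iF$. The product rule and the identity $\operatorname{div}G=\operatorname{tr}(F'^2)+\langle F,\nabla\operatorname{div}F\rangle$ give
$$\mathcal DV=\omega\Big[(\mathcal DF)^2-\operatorname{tr}(F'^2)-\frac{\|F_{-i}\|^2}{\sigma^2}\Big]-2\omega'G_i-\omega''F_i^2.$$
By (3), (4), (5) and $\rho\le\sigma$,
$$\begin{aligned}
\mathbb E[\omega(\mathcal DF)^2]&=\mathbb E\Big[\omega\Big(\operatorname{tr}(F'^2)+\frac{\|F_{-i}\|^2}{\sigma^2}\Big)+2\omega'G_i+\omega''(F_i^2-1)\Big]\\
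&\le\frac{(8+4+2)\,\mathbb E\ell_i}{\rho^2}.
\end{aligned}$$
Together with (6), this yields $|\mathbb E[h(y)\sin t]|\le\mathbb E\ell_i+\sqrt{14\,\mathbb E\ell_i}\le5\sqrt{\mathbb E\ell_i}$. ∎

### B. Determinantal representation

For $S\subseteq[m]$, let $B_S$ consist of the rows of $B$ indexed by $S$, and let $\Pi_S$ be the orthogonal projection onto their span. Given $x\in\Omega$, draw $J\subseteq[m]$ with
$$\Pr(J=S\mid x)=\frac{\det(B_SB_S^\top)}{\det H}.$$
These probabilities sum to one, because the principal minors of $BB^\top$ sum to $\det(I+BB^\top)=\det H$.

Appending the row $e_i^\top$ to $B$ and using the same expansion gives
$$\sum_S\det(B_SB_S^\top)\,(1-\|\Pi_Se_i\|^2)=\det(H+e_ie_i^\top)-\det H=(H^{-1})_{ii}\det H.$$
We obtain the known identity [19]
$$\ell_i(x)=\mathbb E\big[\|\Pi_Je_i\|^2\,\big|\,x\big]. \tag{7}$$
We also use the standard formula $\Pr(S\subseteq J\mid x)=\det P_{S,S}$ [20, Section 2.2].

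**Lemma 3 (Spread).** *If $x$ has a diffuse test law, then for every $S\subseteq[m]$,*
$$\Pr(S\subseteq J)\le(7\rho/\sigma)^{|S|}.$$

*Proof.* Let $r=|S|\ge1$. We may assume that the rows in $S$ are linearly independent, since otherwise the probability is zero. Let $E$ be their span, and choose a unit vector $v\in E$ with $\Pi_Se_i=v_iv$.

Number these rows $1,\dots,r$ and write $v=\sum_lc_l\phi_l$. Since $\sum_l|c_l|\ge1$, we can choose the numbering so that $|c_1|\ge1/r$. Let $\Gamma$ be their Gram matrix, and let $d_l$ be the distance from $\phi_l$ to the span of its predecessors. Then $d_1=1$ and $\det\Gamma=\prod_ld_l^2$.

We have $P=I-(I+BB^\top)^{-1}$ and $[(I+BB^\top)^{-1}]_{S,S}\succeq(I+B_SB_S^\top)^{-1}$. Therefore, with $z_l=s_l/d_l$,
$$\det P_{S,S}\le\frac{\det\Gamma}{\det\big(\Gamma+\operatorname{diag}(s_l^2/\rho^2)\big)}\le\prod_{l=1}^r\frac1{1+z_l^2/\rho^2}. \tag{8}$$
For the second inequality, note that the $l$th successive Schur complement in the denominator is the minimum of its quadratic form over vectors supported on $\{1,\dots,l\}$ with $l$th entry $1$. It is therefore at least $d_l^2+s_l^2/\rho^2$.

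The affine map $\Pi_Sx\mapsto z$ from $E$ to $\mathbb R^r$ preserves volume. Hence the right side of (8) equals $(\pi\rho)^r\psi(\Pi_Sx)$, where $\psi$ is a probability density on $E$. Under $\psi$, the $z_l$ are independent Cauchy variables of scale $\rho$. Consequently
$$\langle v,x\rangle=\text{const}+\sum_lc_ld_lz_l$$
is Cauchy with scale at least $\rho/r$ under $\psi$. Its density $f$ is unimodal and at most $r/(\pi\rho)$.

Return to the test law and condition on $\mu$. The space $E_0=E\cap v^\perp$ is orthogonal to both $e_i$ and $v$. The projection of $x$ onto $E_0$ is thus Gaussian with covariance $\sigma^2I$, and is independent of $\zeta=\langle v,x\rangle$. Bounding its density by its maximum gives
$$\Pr(S\subseteq J)\le(\pi\rho)^r(2\pi\sigma^2)^{-(r-1)/2}\,\mathbb Ef(\zeta). \tag{9}$$

We bound $\mathbb Ef(\zeta)$ in three cases.

Case 1) If $v_i^2\le1/2$, then $\zeta$ has an independent Gaussian summand of variance at least $\sigma^2/2$. So $\mathbb Ef(\zeta)\le1/(\sqrt\pi\,\sigma)$.

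Case 2) If $v_i^2>1/2$ and $\beta$ is uniform on an interval, then $\zeta$ has density at most $\sqrt2/\sigma$. So $\mathbb Ef(\zeta)\le\sqrt2/\sigma$.

Case 3) Suppose $v_i^2>1/2$ and $\beta$ is uniform on a progression. The sum of a unimodal density over a progression with step $d$ is at most its maximum plus $1/d$. Hence
$$\mathbb Ef(\zeta)\le\frac1N\Big(\frac r{\pi\rho}+\frac{\sqrt2}\Delta\Big)\le\frac{r/\pi+\sqrt2}{\sigma}.$$

In every case $\mathbb Ef(\zeta)\le2r/\sigma$. The right side of (9) is then at most $2\pi r(\pi/2)^{(r-1)/2}(\rho/\sigma)^r\le(7\rho/\sigma)^r$. ∎

### C. Leverage of a typical coordinate

We use the theorem of Park and Pham [21] in the following form.

> There is an absolute constant $C_{\rm PP}\ge1$ with this property. Let $\mathcal F$ be an increasing family of subsets of a finite set, whose minimal members have size at most $n$, where $n\ge2$. Let $R$ contain each element independently with probability $p$. If $\Pr(R\in\mathcal F)<1/2$, then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
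> $$\sum_{S\in\mathcal G}\Big(\frac p{C_{\rm PP}\log n}\Big)^{|S|}\le\frac12.$$

Put $\gamma=10^{-5}$ and $c_0=\gamma^3/(14C_{\rm PP})$. The sampling step below follows the idea of Katz and Trevisan's bound for locally decodable codes [22]. It matters that each coordinate may have its own test law.

**Lemma 4 (Small leverage).** *For each $i$, let $\nu_i$ be a test law for coordinate $i$. Suppose either that $\operatorname{rank}\Phi\le\gamma n$, or that all $\nu_i$ are diffuse and $m\rho/\sigma\le c_0n/\log n$. Then*
$$\frac1n\sum_i\mathbb E_{\nu_i}\ell_i\le3\gamma.$$

*Proof.* By (7), $\ell_i\le\|\Pi_{[m]}e_i\|^2$, and these bounds sum to $\operatorname{rank}\Phi$. This proves the first case. In the second case we may therefore assume $m>\gamma n$, so that $p=\gamma^2n/(2m)<1$.

Let $\mathcal F_i=\{S:\|\Pi_Se_i\|^2>\gamma\}$. This family is increasing. Its minimal members index linearly independent rows, so they have size at most $n$.

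Let $R$ contain each row independently with probability $p$. Then
$$\sum_i\mathbb E\|\Pi_Re_i\|^2\le\mathbb E|R|=\gamma^2n/2.$$
Thus at most $\gamma n$ indices satisfy $\Pr(R\in\mathcal F_i)\ge1/2$.

For any other $i$, take $\mathcal G$ from the Park–Pham theorem. It cannot contain the empty set. Our assumption gives $7\rho/\sigma\le\gamma p/(C_{\rm PP}\log n)$, so by Lemma 3,
$$\Pr\nolimits_{\nu_i}(J\in\mathcal F_i)\le\sum_{S\in\mathcal G}(7\rho/\sigma)^{|S|}\le\gamma.$$
By (7), $\mathbb E_{\nu_i}\ell_i\le2\gamma$ for these indices. The exceptional indices add at most $\gamma$ to the average. ∎

### D. A hard distribution of signals

The hard signals consist of a dense Gaussian background and a few large entries.

**Proposition 4 (Unavoidable errors).** *Let $\sigma=1/(10\sqrt n)$. Let $N$ be an integer with $k/\sqrt n\le N\le k/20$, let $0<\rho\le\min\{\sigma,\Delta/10\}$, and put*
$$\lambda=\frac{\rho k^3}{600N^2}.$$
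*Suppose that a scheme satisfies one of the following:*

1. *$\operatorname{rank}\Phi\le\gamma n$ almost surely;*
2. *$m\rho/\sigma\le c_0n/\log n$ and $N\rho\ge\sigma$;*
3. *$m\rho/\sigma\le c_0n/\log n$ and the scheme is oblivious.*

*Then*
$$\sup_{x\in\mathbb B}\mathbb E\,d_H(q^*,q)\ge0.45\lambda,\qquad \sup_{x\in\mathbb B}\Pr(q^*\ne q)\ge\max\Big\{0.45-\frac1{2\sqrt\lambda},\;\frac{0.2\lambda}{1+\lambda}\Big\}.$$

*Proof.* Put $L=2N\Delta$ and $\theta=\sigma^2/L^2$, and note that $20\sigma\le L\le1/10$. Independently of the scheme and of $u$, draw independent entries $x_l=\mu_l+\sigma g_l$. Here $g_l$ is standard Gaussian, and $\mu_l$ is uniform on $[0,L]$ with probability $\theta$ and zero otherwise. The density $f_0$ of an entry is at least $\theta/(3L)$ on $[0,L]$.

Given $u$, exactly $N$ boundaries $\beta$ lie in $[\Delta/2,\Delta/2+N\Delta)$. The windows $|z-\beta|\le\pi\rho$ around them are disjoint and lie in $[0,L]$. Define a probability density supported on these windows by
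$$f_u(z)=\frac{|\sin((z-\beta)/\rho)|}{4N\rho}.$$
With $\kappa=4N\rho\theta/(3L)$, we have $\kappa f_u\le f_0$ and $n\kappa=\lambda$.

Mark each coordinate $l$ independently with probability $\kappa f_u(x_l)/f_0(x_l)$. Given $u$ and the scheme's random choices, the marks are independent Bernoulli variables of mean $\kappa$. Given also that $i$ is marked, $x_i$ has density $f_u$ and the other entries keep their law. Equivalently, $x$ follows a test law with $\beta$ uniform on the $N$ boundaries, reweighted by $\frac\pi2|\sin t|$.

Condition further on $\beta$ and $(\mu_l)_{l\ne i}$. Set $h(y)=1$ if $q_i^*\ge Q(\beta)$, and $h(y)=-1$ otherwise. A correct symbol forces $h(y)=\operatorname{sign}t$. By Lemma 2, the conditional probability that symbol $i$ is wrong is at least
$$\frac12-\frac\pi4\,\mathbb E[h(y)\sin t]\ge\frac12-4\sqrt{\mathbb E\ell_i}, \tag{10}$$
where both expectations use the unweighted test law.

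Now average (10) over the conditioning and over $i$, using concavity of the square root. Under assumption 1 or 2, apply Lemma 4 with $(\Phi,\tau,u)$ fixed. Under assumption 3, apply it with only $(\Phi,\tau)$ fixed; then $\beta$ is uniform on an interval of length $N\Delta$. In every case the average error probability is at least $1/2-4\sqrt{3\gamma}>0.475$.

Given that $i$ is marked,
$$\mathbb E\|x\|^2\le L^2+n\sigma^2+n\theta L^2/3<0.025.$$
By Markov's inequality, requiring $x\in\mathbb B$ costs at most $0.025$. Hence
$$\sum_i\Pr(i\text{ is marked},\;q_i^*\ne q_i,\;x\in\mathbb B)\ge0.45\lambda. \tag{11}$$
Since $x$ is independent of the scheme and of $u$, this proves the first claim.

Let $Z$ be the number of marks, and let $A=\{q^*\ne q,\ x\in\mathbb B\}$. Then $\mathbb EZ=\lambda$ and $\operatorname{Var}Z\le\lambda$, and (11) gives $\mathbb E[Z\mathbf 1_A]\ge0.45\lambda$. On the other hand,
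$$\mathbb E[Z\mathbf 1_A]\le\lambda\Pr(A)+\mathbb E(Z-\lambda)_+\le\lambda\Pr(A)+\sqrt\lambda/2,$$
and Cauchy–Schwarz gives $\mathbb E[Z\mathbf 1_A]^2\le(\lambda+\lambda^2)\Pr(A)$. These two bounds prove the second claim. ∎

For every integer $N\in[k/\sqrt n,\,k/20]$, the choice $\rho=\sigma/N$ is admissible and gives
$$\lambda=\frac{k^3}{6000\sqrt n\,N^3}. \tag{12}$$
Assumption 2 then reads $m\le c_0nN/\log n$.

**Theorem 1 (Cubic error decay).** *Let $5\max\{n,k\sqrt n\}\le m\le c\,nk/\log n$, where $c$ is sufficiently small, and put $\mathcal E=n^{5/2}k^3/m^3$.*

*(a) Some scheme with $m$ measurements has $\sup_{x\in\mathbb B}\mathbb E\,d_H(q^*,q)\le C\mathcal E$.*

*(b) Every scheme with $m$ measurements has*
$$\sup_{x\in\mathbb B}\mathbb E\,d_H(q^*,q)\ge\frac{c\,\mathcal E}{\log^3n},\qquad \sup_{x\in\mathbb B}\Pr(q^*\ne q)\ge c\min\Big\{1,\frac{\mathcal E}{\log^3n}\Big\}.$$

*(c) If $k\ge\sqrt n$, every oblivious scheme with $m$ measurements has*
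$$\sup_{x\in\mathbb B}\mathbb E\,d_H(q^*,q)\ge\frac{c\,n^{3/2}k}{m\log n}.$$

*Proof.* Part (a) follows from Proposition 2.

For (b), take $N=\lceil m\log n/(c_0n)\rceil$. The range of $m$ places $N$ in $[k/\sqrt n,k/20]$, so Proposition 4 applies with (12).

For (c), take $N=\lceil k/\sqrt n\rceil\le2k/\sqrt n$ and $\rho=c_0\sigma n/(m\log n)$. The range of $m$ gives $N\le k/20$ and $\rho\le\min\{\sigma,\Delta/10\}$. Apply Proposition 4 under assumption 3. ∎

## V. Amount of Measurements

**Theorem 2 (Optimal sampling rate).** *If $k\le n^{1/6}$, then*
$$c\,(k^6+k^2\log n)\le m^*(n,k)\le m^*_{\rm obl}(n,k)\le C\,(k^6+k^2\log n).$$
*If $k\ge n^{1/6}$, then*
$$\frac{c\,n^{5/6}k}{\log n}\le m^*(n,k)\le C\,n^{5/6}k.$$

*Proof.* The upper bounds follow from Propositions 1 and 2 and Markov's inequality.

We begin the lower bounds with two counting arguments. The $2k+1$ signals $j\Delta e_1$, $|j|\le k$, have distinct quantizations, while a line carries at most $m+1$ sign patterns. Thus $m+1\ge\frac23(2k+1)$, and
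$$m^*\ge k. \tag{13}$$
If $k\le n^{1/6}$, the signals with $k^2$ entries equal to $\Delta$ and all others zero also have distinct quantizations. Hence $2^m\ge\frac23\binom n{k^2}$, which with (13) gives $m^*\ge ck^2\log n$.

The remaining bounds use Proposition 4. It shows that the failure probability exceeds $1/3$ whenever $\lambda\ge25$.

Case 1) Let $k\le54n^{1/6}$. We show that $m^*\ge ck^6$. By (13), we may assume that $k$ exceeds a large constant. Restrict the scheme to signals supported on the first $n'=\lfloor(k/54)^6\rfloor\le n$ coordinates. Then $k\le\sqrt{n'}$, so $N=1$ is admissible in dimension $n'$, and (12) gives $\lambda\ge54^3/6000>25$. A successful scheme must violate assumption 1, so $m>\gamma n'\ge ck^6$.

This completes the first claim. It also gives the second claim for $n^{1/6}\le k\le54n^{1/6}$, where $k^6\ge n^{5/6}k$.

Case 2) Let $k>54n^{1/6}$. By (13), we may assume $n\ge108^3$. Then $N=\lfloor k/(54n^{1/6})\rfloor$ lies in $[k/\sqrt n,k/20]$, and (12) gives $\lambda>25$. A successful scheme must violate assumption 2, so $m>c_0nN/\log n\ge cn^{5/6}k/\log n$. ∎

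**Theorem 3 (Cost of obliviousness).** *If $k\ge n^{1/6}$, then*
$$\frac{c\sqrt n\,k\min\{n,k^2\}}{\log n}\le m^*_{\rm obl}(n,k)\le C\sqrt n\,k\min\{n,k^2\}.$$

*Proof.* The upper bound is Proposition 1. If $n$ is bounded by a constant or $k\le100n^{1/6}$, the lower bound follows from Theorem 2.

Otherwise take $N=\lceil k/\sqrt n\rceil$ and $\rho=15000N^2/k^3$, so that $\lambda=25$ and
$$\rho\le\frac{60000}{k\min\{n,k^2\}}.$$
For large $n$ and $k>100n^{1/6}$, we have $N\le k/20$ and $\rho\le\min\{\sigma,\Delta/10\}$. A successful oblivious scheme must violate assumption 3 of Proposition 4. Hence $m>c_0\sigma n/(\rho\log n)$, which is the claimed bound. ∎

**Corollary 1 (Sparse signals).** *Let $2\le K\le n$ and $M=\min\{k^6,K^{5/6}k\}$. The least number of measurements that recovers $Q(x)$ with probability at least $2/3$ for each $K$-sparse $x\in\mathbb B$ lies between $cM/\log K$ and $CM\log n$.*

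*Proof.* For the lower bound, apply Theorem 2 to the first $K$ coordinates. For the upper bound, use Proposition 1 if $k\le K^{1/6}$ and Proposition 3 otherwise. ∎

**Remark:** For fixed $k$, the logarithmic sampling rate proposed in [1] holds without a margin assumption and is optimal. The dependence on resolution is a sixth power until $k$ reaches $n^{1/6}$, and is linear afterwards, up to the logarithmic gap. For $k\ge\sqrt n$, adapting the measurements to the quantizer saves a factor of at least $cn^{2/3}/\log n$ over every oblivious scheme.

## VI. Conclusion

We have determined, to within a factor $O(\log n)$, how many non-adaptive thresholded 1-bit measurements are needed to recover the randomly offset uniform quantization of an arbitrary signal in the unit ball. At fine resolution, direct recovery is polynomially cheaper than both flash conversion and estimation followed by quantization.

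Three questions remain open. We do not know whether the logarithmic gap for $k>n^{1/6}$, which enters only through the Park–Pham theorem, can be removed. Our upper bounds cover the unit sphere, but the lower bounds are proved for the ball. Finally, the direct scheme relies on nonzero thresholds, and we have not determined the optimal rate when all thresholds must be zero.
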